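# Link Analysis, Eigenvalue Ratios and ℓ_p Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng, Zheng and Jordan showed that on graphs of bounded out-degree, a large eigengap makes the HITS authority vector stable in Euclidean norm. We extend their theorem to ℓ_p norms, where for p < 2 a large eigengap is no longer enough. For 1 ≤ p ≤ 2 and out-degree at most d, we identify the optimal constant κ_p(d) for which λ₁ > κ_p(d)λ₂ gives a perturbation bound independent of the number of pages. For fixed d and a fixed bound τ < 1 on λ₂/λ₁, we determine the worst-case sensitivity up to constant factors, for every p and on both sides of this threshold, once λ₁ and the number of pages divided by λ₁ are large. With no degree bound and 1 ≤ p < 2, we show that the condition λ₂ ≤ cλ₁^{p/2} guarantees stability as λ₁ → ∞ if and only if c < 4.

## 1 Introduction

Link analysis algorithms such as HITS [Kleinberg, 1999] and PageRank [Brin and Page, 1998] read the authority of web pages off an eigenvector. Ng, Zheng and Jordan [2001] asked how far this eigenvector can move when a few links change. For PageRank they bounded the movement in ℓ₁. For HITS they bounded it in ℓ₂, in terms of the out-degree and the eigengap.

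These guarantees are of different strength. An ℓ₁ bound controls the share of total authority held by every set of pages, such as a site or a topic. An ℓ₂ bound says little about large sets of low-weight pages, and converting it to ℓ₁ costs a factor √n on a collection of n pages.

In this paper we find when this loss can be avoided and how large it really is. Let λ₁ and λ₂ be the two largest eigenvalues of the co-citation matrix.

- For out-degree at most d and 1 ≤ p ≤ 2, Theorem 1 replaces the eigengap by λ₁ − κ_pλ₂, where κ_p decreases from κ₁ = d to κ₂ = 1. When this quantity is positive, the bound does not involve n. The case p = 2 contains the theorem of Ng et al.
- For fixed d and λ₂ ≤ τλ₁ with τ < 1 fixed, Theorem 2 gives matching upper and lower bounds for every p, when λ₁ and n/λ₁ are large. In particular κ_p is optimal, and the true power of n in ℓ₁ is always below 1/2.
- For p < 2, Theorem 3 removes the degree bound. The threshold becomes λ₂ = 4λ₁^{p/2}, and the constant 4 is exact.

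## 2 An Example

Fix an integer b ≥ 5, and let a page o be cited by b² pages. Separately, take a complete tree of pages with top node o′, depth L, and b² children per internal node. Split the children of each internal node into b groups of b. For each group, add a page that links to the parent and to the members of the group. These are the only links.

Let T be the co-citation matrix of the tree, and let z equal b^{−t} at depth t. Then Tz ≤ 4bz, so ‖T‖ ≤ 4b. Hence λ₁ = b² and λ₂ ≤ 4b, and HITS gives all the authority to o.

Now let one page that cites o also cite o′. We still have Tz ≤ 4bz, so the new top eigenvalue $\tilde\lambda$ is at most b² + 1. The Euclidean unit eigenvector moves by only O(b^{−2}). Scale the new eigenvector x so that $x_o=1$. An internal node j with parent i (where o is the parent of o′) satisfies

$$\tilde\lambda x_j\ge (b+1)x_j+x_i. \tag{1}$$

The total weight at depth t < L is therefore at least $b^{2t}(b^2-b)^{-t-1}$, which grows exponentially in t. For large L, a single link has taken almost the whole share of authority away from o, although λ₂/λ₁ can be as small as we like.

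## 3 Overview of HITS and Earlier Bounds

### 3.1 HITS and its perturbations

Let A be the 0–1 adjacency matrix and let $S=A^TA$, with eigenvalues λ = λ₁ > λ₂ ≥ … ≥ 0 and eigengap δ = λ − λ₂. The authority vector a is the nonnegative principal eigenvector of S with ‖a‖₂ = 1. Tildes refer to the perturbed graph, and $\tilde a$ may be any nonnegative unit principal eigenvector of $\tilde S$. We study

$$D_p=\Big\|\frac{\tilde a}{\|\tilde a\|_p}-\frac{a}{\|a\|_p}\Big\|_p .$$

Throughout, p′ is the exponent conjugate to p, and

$$E=\tilde S-S,\quad \mu=\tilde\lambda-\lambda,\quad u=\tilde a-a,\quad f=E\tilde a-\mu\tilde a,\quad M_p=\max(\|a\|_p,\|\tilde a\|_p).$$

Absolute values, powers, products and inequalities of vectors are entrywise. A matrix norm without subscript is the spectral norm.

The eigenvalue equations give (λ − S)u = (λ − S)ã = f. Thus the part of ã orthogonal to a has length at most ‖f‖₂/δ. Since ⟨a, ã⟩ ≥ 0 and S ≥ 0 entrywise, we obtain the first two inequalities below. The third is the triangle inequality.

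$$\|u\|_2\le \frac{\sqrt2\,\|f\|_2}{\delta},\qquad \lambda|u|\le S|u|+|f|,\qquad D_p\le \frac{2\|u\|_p}{M_p}. \tag{2}$$

We also use the variational bounds

$$\langle a,Ea\rangle\le\mu\le\langle\tilde a,E\tilde a\rangle . \tag{3}$$

### 3.2 Earlier work

Theorem 1 of Ng et al. [2001] assumes out-degree at most d and a change of k links on one page. It concludes that D₂ ≤ ε if $k+2\sqrt{dk}<\varepsilon\delta/(4+\sqrt2\varepsilon)$. Better constants and changes on several pages follow from the sin θ theorem of Davis and Kahan [1970], which underlies the first part of (2). We claim no novelty at p = 2.

Borodin et al. [2005] study stability for ℓ_p-normalized weights and show that HITS is unstable on general graphs. Donato, Leonardi and Tsaparas [2006] obtain ℓ₂ stability from a gap between singular values, with no degree bound, and apply this to random product graphs. Entrywise refinements of the Davis–Kahan theorem, mainly for random noise, are developed by Eldridge et al. [2018] and surveyed by Chen et al. [2021]. For p < 2, the best general bound we know in terms of eigenvalues and out-degree is the ℓ₂ bound multiplied by $n^{1/p-1/2}$.

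Our proofs borrow three ideas. Comparing $\langle x^{p-1},Sx\rangle$ with $\langle x^{p/2},Sx^{p/2}\rangle$ is the device behind the Stroock–Varopoulos inequality [Varopoulos, 1985]. Truncated weights come from the decay estimates of Agmon [1982]. The examples rest on the classical fact that the ℓ_p spectrum of a tree depends on p (see, e.g., [Kamber, 2016]).

## 4 Analysis of HITS with Bounded Out-Degree

Fix d ≥ 2 and put b = d − 1. For 1 ≤ p ≤ 2 let θ = 1/p − 1/2, and define

$$\kappa_p=\sup_v\frac{\big(\sum_j v_j^{1+2\theta}\big)\big(\sum_j v_j^{1-2\theta}\big)}{\big(\sum_j v_j\big)^2}
=\sup_v\frac{\sum_{j,l}v_jv_l\cosh\!\big(2\theta\log(v_j/v_l)\big)}{\big(\sum_j v_j\big)^2}, \tag{4}$$

where v ranges over positive vectors with at most d entries. For p > 2 put κ_p = 1.

**Lemma 1.** *As a function of θ ∈ [0, 1/2], κ_p is convex, continuous and strictly increasing, with κ₂ = 1, κ₁ = d and $\kappa_p\le d^{2\theta}$. For 1 < p < 2,*

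$$\kappa_p=\max_{g>1}\frac{(1+bg^{-1/p})(1+bg^{-1/p'})}{(1+bg^{-1/2})^2}, \tag{5}$$

*and the maximum is attained at some g ≥ b².*

**Proof.** The endpoint values are immediate. The bound $d^{2\theta}$ follows from $\sum v_j^{1+2\theta}\le(\sum v_j)^{1+2\theta}$ and $\sum v_j^{1-2\theta}\le d^{2\theta}(\sum v_j)^{1-2\theta}$. A bounded supremum of continuous convex functions on a closed interval is convex and continuous. Since κ_p > 1 for θ > 0, convexity gives strict monotonicity.

For 1 < p < 2 the ratio in (4) is continuous on the closed simplex, so it has a maximizer, which is not constant on its support. Stationarity makes every positive $v_j^{2\theta}$ a root of the same quadratic. After scaling, the maximizer therefore has m₁ entries equal to 1 and m₂ equal to $g^{-1/2}$, with g > 1. Its value is

$$1+2\pi(1-\pi)\big(\cosh(\theta\log g)-1\big),\qquad \pi=\frac{m_1}{m_1+m_2g^{-1/2}}.$$

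Changing (m₁, m₂) to (1, b) while keeping π fixed does not decrease g. This proves (5). With this choice, both π(1 − π) and the hyperbolic cosine increase on 1 < g < b², so the maximum has g ≥ b². ∎

### 4.1 A bound independent of the number of pages

We begin with the positive result.

**Theorem 1.** *Let 1 ≤ p ≤ 2. Suppose the original graph has out-degree at most d, and that δ_p = λ₁ − κ_pλ₂ > 0. Add or delete $k_i$ links on page i, for any number of pages, and put $\beta=\sum_i(k_i+2\sqrt{dk_i})$. Then*

$$D_p\le\frac{16\,d^{1/p-1/2}\,\beta}{\delta_p}.$$

*For p = 2, the constant 16 can be replaced by √2.*

The proof separates out the pages whose weight changes by a large factor. These pages carry little of the Euclidean mass of a, so on them S has norm not much above λ₂. The next lemma makes this precise and needs no degree bound. For a set Ω of pages, $A_\Omega$ consists of the columns of A in Ω, and $S_\Omega=A_\Omega^TA_\Omega$. Vectors on Ω are extended by zero.

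**Lemma 2.** *Let λ₂ < ρ < λ and $\alpha=\|u\|_2\sqrt{\delta/(\rho-\lambda_2)}$. There are a set Ω with $\|S_\Omega\|\le\rho$ and a vector x ≥ 0 on Ω such that*

$$\lambda x=S_\Omega x+|f_\Omega|,\qquad |u|\le\alpha a+x. \tag{6}$$

**Proof.** We may assume u ≠ 0. Let $\Omega=\{j:|u_j|>\alpha a_j\}$. Then $\|a_\Omega\|_2^2\le\|u\|_2^2/\alpha^2=(\rho-\lambda_2)/\delta$. For v supported on Ω,

$$\langle v,Sv\rangle\le\lambda_2\|v\|_2^2+\delta\langle v,a\rangle^2\le\rho\|v\|_2^2 .$$

Let $z=(|u|-\alpha a)_+$. Subtracting αλa = αSa from the second inequality in (2) gives $(\lambda-S_\Omega)z\le|f_\Omega|$. The inverse of $\lambda-S_\Omega$ is entrywise nonnegative, by its Neumann series. Hence $z\le x:=(\lambda-S_\Omega)^{-1}|f_\Omega|$. ∎

**Proof of Theorem 1.** If a row r of A changes to r + e, its contribution to E is $re^T+er^T+ee^T$. The quadratic form of this matrix is ⟨e, z⟩⟨2r + e, z⟩. On unit vectors z it takes values in an interval that contains 0 and has length $\|e\|_2\|2r+e\|_2\le k_i+2\sqrt{dk_i}$. By (3), μ and the spectrum of E therefore lie in one interval of length at most β that contains 0. So |μ| ≤ β and ‖f‖₂ ≤ β, and (2) gives ‖u‖₂ ≤ √2β/δ. This settles p = 2.

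The ℓ_p operator norm of the same contribution is at most

$$\|r\|_p\|e\|_{p'}+\|e\|_p\|r\|_{p'}+k_i\le d^{\theta}\sqrt{dk_i}+\max(k_i,\sqrt{dk_i})+k_i .$$

Summing over pages gives $\|E\|_{p\to p}\le2d^\theta\beta$, and hence

$$\|f\|_p\le3d^\theta\beta M_p. \tag{7}$$

Apply Lemma 2 with ρ = λ₂ + δ_p/(2κ_p). Since δ_p ≤ δ and $\kappa_p\le d^{2\theta}$, we have ρ < λ and $\alpha\le2d^\theta\beta/\delta_p$.

Put $v=x^{p/2}$ and $\varphi=x^{p-1}$, with φ = 0 wherever x = 0. On the support of x we have $x=v^{1+2\theta}$ and $\varphi=v^{1-2\theta}$. Each page i has at most d links, so (4) gives $(Ax)_i(A\varphi)_i\le\kappa_p(Av)_i^2$. Pairing (6) with φ yields

$$\lambda\|x\|_p^p\le\kappa_p\|Av\|_2^2+\langle\varphi,|f|\rangle\le\kappa_p\rho\|x\|_p^p+\|f\|_p\|x\|_p^{p-1}.$$

As λ − κ_pρ = δ_p/2, we get $\|x\|_p\le2\|f\|_p/\delta_p$. With (6) and (7),

$$\|u\|_p\le 8d^\theta\beta M_p/\delta_p, \tag{8}$$

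and (2) completes the proof. ∎

### 4.2 The worst-case sensitivity

Fix also τ ∈ (0, 1) and p ∈ [1, ∞]. Let W(n, Λ, k) be the supremum of D_p over pairs of graphs such that:

- they have the same set of at most n pages, and both have out-degree at most d;
- they differ in at most k links;
- the original graph has λ₁ ≥ Λ and λ₂ ≤ τλ₁.

In the rest of Section 4, the symbols ≲, ≍ and O(·) hide constants that depend only on d, τ and p.

**Theorem 2.** *There is C = C(d, τ, p) such that for all integers Λ ≥ C, n ≥ CΛ and k ≥ 1, with N = n/Λ,*

$$W(n,\Lambda,k)\asymp\min\Big\{1,\ \frac{k}{\Lambda}\,\Phi\Big\},\qquad
\Phi=\begin{cases}
1 & \text{(a) if } \tau\kappa_p<1,\\
\log N & \text{(b) if } \tau\kappa_p=1,\ p>1,\\
\min\Big\{\dfrac{\log N}{\log\log N},\sqrt\Lambda\Big\} & \text{(c) if } \tau\kappa_p=1,\ p=1,\\
N^{1/p-1/q} & \text{(d) if } \tau\kappa_p>1.
\end{cases}$$

*In (d), q ∈ (p, 2) is the unique solution of τκ_q = 1.*

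Thus the ℓ₁ threshold is τ = 1/d. As an illustration of (d), let d = 2. For p = 4/3, the ratio in (5) equals 1 + (y − 1)/(2y²) with y = cosh((log g)/4), so $\kappa_{4/3}=9/8$. When τ = 8/9, the ℓ₁ sensitivity therefore grows as $N^{1/4}$, where the Euclidean bound gives a square root.

**Proof of the upper bounds.** Always D_p ≤ 2. Put ε = k/Λ and M = M_p. By (2) it suffices to show $\|u\|_p\lesssim\varepsilon M\Phi$.

*Case (a).* For p ≤ 2 this is (8), since β ≲ k. For p > 2, the absolute values of the entries of E sum to at most 2d²k. So ‖Ea‖₂ and ‖Eã‖₂ are O(kM), and by (3) so are |μ| and ‖f‖₂. Then $\|u\|_p\le\|u\|_2\lesssim\varepsilon M$.

From now on p < 2. Inequality (7) did not use δ_p > 0, so $\|f\|_p\lesssim kM$. For r ∈ [p, 2] with τκ_r < 1, (8) and $M_r\le M$ give, uniformly in r,

$$\|u\|_r\lesssim\frac{\varepsilon M}{1-\tau\kappa_r}. \tag{9}$$

In-degrees are diagonal entries of S, so they are at most λ. Interpolating between row sums and column sums gives $\|A\|_{r\to r}\le d\lambda^{1/r}$ and $\|A^T\|_{p\to p}\le d\lambda^{1-1/p}$. Put y = A|u|. By (2) and Hölder's inequality,

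$$\|u\|_p\lesssim\lambda^{-1/p}\|y\|_p+\varepsilon M\lesssim N^{1/p-1/r}\|u\|_r+\varepsilon M. \tag{10}$$

*Case (b).* Take 1/r = 1/p − s with s = 1/log N. Convexity gives $\kappa_p-\kappa_r\ge s(\kappa_p-1)/\theta$. Now (9) and (10) give the claim.

*Case (c).* Here τ = 1/d. With the same r and s, the ratio in (5) for κ_r is at most $(1+bg^{-s})/(1+bg^{-1/2})$. This is at most $1+bs^s$ if g ≥ 1/s, and at most $d/(1+\sqrt s)$ otherwise. Hence 1 − τκ_r ≳ s log(1/s), and (9) and (10) give the factor log N / log log N.

For the factor √Λ, apply Lemma 2 with $\rho=(\lambda+\sqrt\lambda/2)/d$. Then $\alpha\lesssim k\lambda^{-3/4}$. If j, l ∈ Ω are cited by a common page, (6) gives $\lambda x_l\ge x_j$. Put $v=\sqrt x$. A page i with $m_i\ge2$ links into Ω thus has $(Av)_i^2\ge(1+\lambda^{-1/2})(Ax)_i$. Consequently

$$m_i(Ax)_i\le\frac{d}{1+\lambda^{-1/2}}(Av)_i^2,$$

and this also holds when $m_i\le1$, because d ≥ 2. Summing the entries of (6),

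$$\lambda\|x\|_1\le\frac{d\rho}{1+\lambda^{-1/2}}\|x\|_1+\|f\|_1\le\Big(\lambda-\frac{\sqrt\lambda}4\Big)\|x\|_1+\|f\|_1 .$$

So $\|u\|_1\lesssim kM/\sqrt\lambda\le\varepsilon M\sqrt\Lambda$.

*Case (d).* The argument for (b) would lose a logarithm, so we prove a weak-type estimate at the exponent q. Write κ = κ_q = 1/τ and x = |u|. For s > 0 put

$$\omega=\max(x,s)^{q/2-1},\qquad v=x\omega\le x^{q/2},\qquad \varphi=x\omega^2\le x^{q-1}.$$

Then $\omega=\max(v,s^{q/2})^{-(2/q-1)}$. On the support of x, therefore, $|\log(\omega_j/\omega_l)|\le(2/q-1)|\log(v_j/v_l)|$. For each page i, summing over the pages j, l that it links to, (4) gives

$$(Ax)_i(A\varphi)_i=\sum_{j,l}v_jv_l\cosh\log(\omega_j/\omega_l)\le\kappa(Av)_i^2 .$$

If $y_i\le s$, then ω is constant on these pages, and the left side equals $(Av)_i^2=s^{q-2}y_i^2$. Pairing λx ≤ Sx + |f| with φ gives

$$\lambda\|v\|_2^2\le\kappa\|Av\|_2^2-(\kappa-1)s^{q-2}\sum_{y_i\le s}y_i^2+\langle\varphi,|f|\rangle .$$

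Since λ₂ ≤ τλ, we also have $\kappa\|Av\|_2^2\le\lambda\|v\|_2^2+(\kappa-1)\lambda\langle v,a\rangle^2$. The terms $\lambda\|v\|_2^2$ cancel, leaving

$$s^{q-2}\sum_{y_i\le s}y_i^2\le\lambda\langle x^{q/2},a\rangle^2+\frac{\langle x^{q-1},|f|\rangle}{\kappa-1}. \tag{11}$$

By Cauchy–Schwarz and Hölder,

$$\langle x^{q/2},a\rangle^2\le\Big(\sum_j x_j^qa_j^{2-q}\Big)\|a\|_q^q\le\|x\|_2^q\|a\|_q^q\lesssim(\varepsilon M)^q .$$

Next let r = min{2, (q − 1)p′}. Since p < q, we have r > q, so (9) applies and

$$\langle x^{q-1},|f|\rangle\le\|f\|_p\|x\|_r^{q-1}\lesssim\lambda(\varepsilon M)^q .$$

By (11), only $O(\lambda(\varepsilon M/s)^q)$ entries of y lie in (s/2, s]. Summing over s, 2s, 4s, … gives the same bound for the number of entries that are at least s. The m-th largest entry of y is therefore $O(\varepsilon M(\lambda/m)^{1/q})$. As p < q, this gives $\|y\|_p\lesssim\varepsilon M\lambda^{1/q}n^{1/p-1/q}$. The first inequality in (10) finishes the proof. ∎

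### 4.3 Matching examples

We now prove the lower bounds in Theorem 2. We repeatedly use the following observation. If a is concentrated on one page o, and ã is proportional to (1, x) with the 1 at o, then

$$D_p\ge\frac{\|x\|_p}{1+\|x\|_p}. \tag{12}$$

*Case (a).* Let Λ pages cite o only. Then let h = min(k, Λ) of them also cite a second page. We have $\tilde\lambda\le2\Lambda$, so the second page gets at least h/(2Λ) times the weight of o. Now apply (12).

The other cases use a version of the tree in Section 2 whose growth rate g need not be an integer. A *tail* with parameters g, w, L has layers $V_0=\{o'\},V_1,\dots,V_L$, with $g^t\le|V_t|\le2g^t$. For each t < L it also has further pages, the level-t hubs, each linking to one page of $V_t$ and b pages of $V_{t+1}$. We require numbers $\eta_t\ge0$ with $\sum_t\eta_t\lesssim1$ such that, from the level-t hubs,

- each page of $V_t$ receives between $w/(1+\eta_t)$ and w links;
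- each page of $V_{t+1}$ receives between $(bw/g)/(1+\eta_t)$ and bw/g links.

Tails exist in the following two situations.

(T1) *g > 1 is a constant with g ≥ b, and w ≥ max(L, 8g).* Take $|V_t|=\lceil g^t\rceil$ and $\lfloor(w-g)g^t\rfloor$ hubs at level t, and deal their links out cyclically in each of the two layers. Every count is within 1 of its average. The requirements then hold with $1+\eta_t=(1+g^{-t})/(1-4g/w)$.

(T2) *g = bm and w = νm for integers m ≥ 2 and ν ≥ 1.* Take a tree in which each node has m groups of b children, with ν hubs per group. Here $\eta_t=0$.

Define

$$\psi(\xi)=w(1+b\xi)\Big(1+\frac b{g\xi}\Big)=w\Big(1+\frac{b^2}g+b\xi+\frac b{g\xi}\Big),$$

which decreases on $(0,g^{-1/2}]$. We will always have $\psi(g^{-1/2})\le\tau\Lambda$, so there is a unique $\zeta\in(0,g^{-1/2})$ with ψ(ζ) = Λ.

The graph $G_h$ consists of a tail, Λ isolated pages, and a page o cited by Λ further pages, of which h also cite o′. It has $O(\Lambda g^L)$ pages and out-degree at most d.

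**Lemma 3.** *Suppose that $\psi(g^{-1/2})\le\tau\Lambda$ and*

$$w\asymp\Lambda,\quad g\zeta\lesssim1,\quad 1-g\zeta^2\gtrsim1,\quad 0\le h\le \frac{w}{2\sqrt g},\quad h\lesssim\frac\Lambda{\sqrt L}. \tag{13}$$

*Then $G_h$ has Λ ≤ λ ≲ Λ and λ₂ ≤ τΛ. Scale its authority vector to be 1 at o, and let x be its restriction to the layers. For $j\in V_t$,*

$$\frac h\Lambda\zeta^t\lesssim x_j\lesssim\sqrt g\,\frac h\Lambda\zeta^t .$$

**Proof.** Let T be the restriction of S to the layers, and let e be the unit vector at o′. Apart from zero rows and columns,

$$S=\begin{pmatrix}\Lambda&he^T\\ he&T\end{pmatrix}.$$

For $0<\xi\le g^{-1/2}$, let $z_\xi$ equal $\xi^t$ on $V_t$. The upper bounds on the link counts give

$$Tz_\xi\le\psi(\xi)z_\xi-\frac{w}{2\sqrt g}\,e. \tag{14}$$

Indeed, at o′ the left side is at most w(1 + bξ) + h, while $\psi(\xi)-w(1+b\xi)\ge w/\sqrt g$.

Taking $\xi=g^{-1/2}$ shows that ‖T‖ ≤ τΛ. By interlacing, λ₂ ≤ τΛ. Clearly λ ≥ Λ, and the eigenvalue equation reads

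$$x=h(\lambda-T)^{-1}e,\qquad \lambda=\Lambda+hx_{o'}. \tag{15}$$

Hence ‖x‖₂ ≲ h/Λ and λ = Λ(1 + O(1/L)). Taking ξ = ζ in (14) gives $(\lambda-T)z_\zeta\ge we/(2\sqrt g)$. Since $(\lambda-T)^{-1}$ is nonnegative, the upper bound on x follows.

For the lower bound, assume h ≥ 1, so that x > 0 by connectivity. Let $y_t$ be the minimum of x on $V_t$, and put $s_t=\zeta y_{t-1}/y_t$. For 1 ≤ t < L, the eigenvalue equation at a minimizing page gives

$$\lambda(1+\eta_{t-1}+\eta_t)\ge w\Big(1+\frac{b^2}g+\frac{b\zeta}{s_{t+1}}+\frac{bs_t}{g\zeta}\Big).$$

Subtract Λ = ψ(ζ) and multiply by gζ/(bw). By (13),

$$s_t-1\le g\zeta^2\Big(1-\frac1{s_{t+1}}\Big)+O\Big(\eta_{t-1}+\eta_t+\frac1L\Big).$$

Put $\ell_t=\max(0,\log s_t)$. Since 1 − 1/s ≤ log s ≤ s − 1, we obtain

$$\ell_t\le g\zeta^2\ell_{t+1}+O(\eta_{t-1}+\eta_t+1/L).$$

On the last layer, $\lambda(1+\eta_{L-1})y_L\ge(bw/g)y_{L-1}$, so $\ell_L\lesssim1$. Summing over t gives $(1-g\zeta^2)\sum_t\ell_t\lesssim1$. Therefore $y_t=y_0\zeta^t/(s_1\cdots s_t)\gtrsim y_0\zeta^t$. Finally, $y_0\ge h/\lambda$. ∎

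In cases (b) and (d), let q ∈ (1, 2) solve τκ_q = 1. Let g ≥ b² attain the maximum in (5) for κ_q, and choose w so that $\psi(g^{-1/2})=\tau\Lambda$. Then $\psi(g^{-1/q})=\kappa_q\tau\Lambda=\Lambda$, so $\zeta=g^{-1/q}$. The first three conditions in (13) hold, and we use the tail (T1).

Below, c ≤ 1 is a positive constant small enough that the graph has at most n pages. Taking C large makes L as large as needed.

*Case (d).* Put γ = 1/p − 1/q. Let L be the largest integer with $g^L\le c\min(N,\Lambda^{1/\gamma})$, and let $h=\min(k,\lfloor\Lambda g^{-\gamma L}\rfloor)\ge1$. Then L ≤ w and (13) holds. Compare $G_0$ with $G_h$. By Lemma 3, the last layer alone gives

$$\|x\|_p\gtrsim\frac h\Lambda g^{\gamma L}\gtrsim\min\Big\{1,\frac k\Lambda N^\gamma\Big\}.$$

Now apply (12).

*Case (b).* Here p = q, and we perturb the eigenvalue instead of the coupling h. Let L be the largest integer with $g^L\le cN$ and L ≤ w, so that L ≍ min(log N, Λ). Let $h=\lfloor\Lambda L^{-1/p}\rfloor$, which satisfies (13). By Lemma 3, each layer of $G_h$ contributes ≍ 1/L to $\|x\|_p^p$.

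Add links to o from k′ = min(k, ⌊Λ/L⌋) of the isolated pages. This leaves T and h unchanged. By (3), $\tilde\lambda-\lambda\ge k'a_o^2\gtrsim k'$.

Expand (15) as $x=h\sum_{m\ge0}\lambda^{-m-1}T^me$, and likewise for $\tilde x$. Only terms with m ≥ t contribute on $V_t$, so there $\tilde x\le(\lambda/\tilde\lambda)^tx$. Since k′L ≤ Λ, each layer with t ≥ L/2 loses a fraction ≳ k′L/Λ of its contribution, and no layer gains. Hence

$$\|x\|_p^p-\|\tilde x\|_p^p\gtrsim k'L/\Lambda .$$

As $\|x\|_p\lesssim1$, the normalized weight $(1+\|x\|_p^p)^{-1/p}$ of o changes by ≳ k′L/Λ ≳ min{1, k log N/Λ}.

*Case (c).* Here τ = 1/d. Let L = ⌊cΦ⌋, with $c\le d^{-1/2}$. Put ν = ⌊Λ/(dL²)⌋ ≥ 1, and let m be the largest integer with $\nu(\sqrt m+\sqrt b)^2\le\Lambda/d$. Then m ≍ L² and m ≤ 2L². Use the tail (T2). The graph has $O(\Lambda(2bL^2)^L)\le n$ pages.

We have $\psi(g^{-1/2})=\nu(\sqrt m+\sqrt b)^2\le\tau\Lambda$. Also $\psi(1/g)=dw(1+b/g)\le d\psi(g^{-1/2})\le\Lambda$, so gζ ≤ 1. The maximality of m gives Λ/w ≤ d + O(1/L). Since 1 + b/(gζ) ≤ Λ/w, it follows that gζ ≥ 1 − O(1/L).

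Take $h=\min(k,\lfloor w/(2\sqrt g)\rfloor)\asymp\min(k,\Lambda/L)$. All of (13) holds. Comparing $G_0$ with $G_h$, we find

$$\|x\|_1\gtrsim\frac h\Lambda\sum_{t=0}^L(g\zeta)^t\gtrsim\frac{hL}\Lambda\gtrsim\min\Big\{1,\frac k\Lambda\Phi\Big\}.$$

With (12), this completes the proof of Theorem 2. ∎

## 5 HITS without a Degree Bound

For p < 2, stability can also be guaranteed by the two top eigenvalues alone. In this section, hidden constants depend only on p and c.

**Theorem 3.** *Let 1 ≤ p < 2 and 0 < c < 4.*

*(i) If λ₂ ≤ cλ₁^{p/2}, then adding or deleting any k links gives $D_p\lesssim(k/\lambda_1^{p/2})^{1/2}$.*

*(ii) There are graphs with λ₂ ≤ 4λ₁^{p/2} and λ₁ arbitrarily large in which adding one link gives D_p ≥ 1.*

*(iii) For every large integer Λ and every k ≥ 1, there is a graph with λ₁ = Λ and λ₂ ≤ cλ₁^{p/2} in which adding at most k links gives $D_p\gtrsim\min(1,k/\lambda_1^{p/2})^{1/p}$.*

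Below the threshold, then, the worst-case change tends to zero exactly when $k=o(\lambda_1^{p/2})$. For p = 1, in terms of the singular values of A, the threshold is $\sigma_2=2\sqrt{\sigma_1}$. This is the asymptotic form of the Ramanujan bound for regular graphs.

**Proof.** (i) Put $\varepsilon=k/\lambda^{p/2}$, with k ≥ 1. Since D_p ≤ 2, we may assume that ε ≤ 1 and that λ is large. Then δ ≥ λ/2.

Let Δ = Ã − A, so that ‖Δ‖ ≤ √k and $E=A^T\Delta+\Delta^T\tilde A$. Then $|\mu|\le\|E\|\le3\sqrt{k\lambda}$, and (2) gives $\|u\|_2\lesssim\sqrt{k/\lambda}$. Apply Lemma 2 with $\rho=c'\lambda^{p/2}$, where c′ = (c + 4)/2. This gives α ≲ √ε.

Because $\|A_\Omega\|^2\le\rho$, every page has at most ρ links into Ω. Write

$$f_\Omega=A_\Omega^T\Delta\tilde a+(\Delta^T\tilde A\tilde a)_\Omega-\mu\tilde a_\Omega .$$

The first term has at most kρ nonzero entries and Euclidean norm at most $\sqrt{k\rho}$. The second has at most k nonzero entries and Euclidean norm at most $2\sqrt{k\lambda}$. By Hölder's inequality and $M_p\ge1$,

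$$\|f_\Omega\|_p\le(k\rho)^{1/p}+2k^{1/p}\sqrt\lambda+3\sqrt{k\lambda}\,M_p\lesssim\varepsilon^{1/p}\lambda M_p .$$

Let σ = √λ, and put

$$B=\begin{pmatrix}0&A_\Omega^T\\A_\Omega&0\end{pmatrix},\qquad X=\begin{pmatrix}x\\A_\Omega x/\sigma\end{pmatrix}.$$

Then ‖B‖ ≤ √ρ, and (6) becomes $\sigma X=BX+(|f_\Omega|/\sigma,\,0)$. Since B is a symmetric 0–1 matrix, the entries of X at the ends of an edge are either both zero or within a factor σ of each other. With $V=X^{p/2}$, every edge {j, l} therefore satisfies

$$X_j^{p-1}X_l+X_l^{p-1}X_j\le(\sigma^{1-p/2}+\sigma^{p/2-1})V_jV_l .$$

Summing over edges and using $\sqrt\rho=\sqrt{c'}\sigma^{p/2}$,

$$\langle X^{p-1},BX\rangle\le\frac{\sqrt{c'}}2\,(1+\sigma^{p-2})\,\sigma\|X\|_p^p .$$

As c′ < 4 and p < 2, the factor in front of $\sigma\|X\|_p^p$ is bounded away from 1 from below when λ is large. Pairing the equation for X with $X^{p-1}$ thus gives

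$$\|x\|_p\le\|X\|_p\lesssim\|f_\Omega\|_p/\lambda\lesssim\varepsilon^{1/p}M_p .$$

By (6) and (2), $D_p\lesssim\sqrt\varepsilon+\varepsilon^{1/p}\lesssim\sqrt\varepsilon$.

(ii) Take the example of Section 2 with b large, but let o be cited by $\Lambda=\lceil b^{2/p}\rceil$ pages. Then λ₁ = Λ and $\lambda_2\le4b\le4\Lambda^{p/2}$. After the link is added, $\tilde\lambda\le\Lambda+1$. By (1), depth t < L contributes at least $b^{2t}(\Lambda-b)^{-p(t+1)}$ to $\|x\|_p^p$. This is unbounded in t, because $\Lambda-b<b^{2/p}$. Hence $D_p\to2^{1/p}$ as L → ∞.

(iii) We may assume $k\le\Lambda^{p/2}$. Let Λ pages cite o only. Let each of k other pages cite its own set of $b=\lfloor c\Lambda^{p/2}\rfloor$ pages, so that λ₂ = b. Now link these k pages to o as well. Then $\tilde\lambda\le\Lambda+b+k\lesssim\Lambda$, and each of the kb cited pages has at least $1/\tilde\lambda$ times the weight of o. Now (12) applies, with $\|x\|_p^p\gtrsim kb/\Lambda^p\gtrsim k/\Lambda^{p/2}$. ∎

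## 6 Discussion

HITS can be unstable in two ways. A second community may overtake the first, which is the effect that Ng et al. identified and that an eigengap rules out. Authority may also leak into a rapidly growing region in which each page receives very little. The Euclidean norm hardly sees this leak, but for p < 2 it can absorb almost all the weight. The constants κ_p and 4 mark how strong a spectral condition is needed to stop it.

Two questions remain. Our lower bounds are worst-case constructions, and we have not studied how often real citation graphs contain such regions. Also, Theorem 3 determines the spectral threshold and the number of changes that can be tolerated, but it leaves the exponent in the rate between 1/2 and 1/p.
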